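# GLOBAL SEPARATION PRINCIPLES FOR FORWARD COMPLETE ANALYTIC SYSTEMS AND OBSERVABLE RETARDED SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a forward complete real-analytic control system on $\Re^n$ which is stabilizable by state feedback and detectable, in the sense of input-output-to-state stability. It is shown that such a system is globally asymptotically stabilized, non-uniformly in time, by a smooth time-varying output feedback of dimension $2n+3$. No observability or growth condition is imposed. If the system is also observable and the state feedback is static and periodic, then a periodic finite-dimensional controller gives uniform stability. These results follow from theorems on time-invariant, robustly forward complete retarded systems, in which analyticity is replaced by the existence of suitable distinguishing inputs. The theorems include a necessary and sufficient condition for global stabilizability by output feedback.

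## 1. Introduction

A linear system can be stabilized by output feedback exactly when it is stabilizable and detectable. The search for a nonlinear version of this fact has a long history. Teel and Praly [23] obtained semi-global stabilization for systems which are observable for every input. Mazenc, Praly and Dayawansa [17] showed that the global statement fails, because solutions may escape in finite time. Global designs therefore use additional structure (see [1]), or combine observability for every input with a norm estimator [18] or with time-varying gains [13]. When only some inputs distinguish states, Coron [5] obtained local stabilization by time-varying feedback, and Shim and Teel [19] obtained semi-global practical stabilization by sampled-data feedback; see also [2]. The closest general result is due to Sontag [20], who characterized regulability of analytic systems by means of indistinguishability classes. His regulators are abstract dynamical systems, which need not be continuous or finite-dimensional.

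For Retarded Functional Differential Equations (RFDEs), Karafyllis, Pepe and Jiang [14] built a stability theory around Robust Forward Completeness (RFC) and stability which is non-uniform in time. It led to necessary and sufficient conditions for stabilization by state feedback [12]. Detectability of RFDEs is discussed in [3,4], and output feedback designs are available under additional assumptions (see for instance [25]).

The purpose of this work is to show that these two notions from [14] provide a setting in which global separation principles hold. We consider the plant

$$\dot x(t)=f(x_t,u(t)),\qquad y(t)=h(x_t),\qquad x(t)\in\Re^n,\ u(t)\in\Re^m,\ y(t)\in\Re^p, \tag{1.1}$$

where $x_t$ is the history of $x$ of length $r\ge0$, and controllers

$$\dot z(t)=g(t,z_t,y(t)),\qquad u(t)=k(t,z_t,y(t)),\qquad z(t)\in\Re^\nu. \tag{1.2}$$

The case $r=0$ is that of ordinary differential equations.

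Section 3 treats RFC plants which have arbitrarily small universal distinguishing inputs. This hypothesis is automatic for analytic plants with $r=0$. We characterize stabilizability by output feedback (Theorem 3.1) and derive separation principles (Theorem 3.2 and Corollary 3.3). One consequence is that every forward complete analytic system which is stabilizable by state feedback can be stabilized, non-uniformly in time, from a delayed measurement of $|x|^2$ alone.

Section 4 gives periodic controllers and uniform stability for detectable plants under a stronger observability hypothesis. It also shows that periodic controllers do not suffice in the setting of Theorem 3.1. Section 5 contains the conclusions, and the longer proofs are in the Appendix.

The alternation of observation and control phases is taken from [5,19,20], and the use of norm estimators from [15,18]. The main new difficulty arises without observability: a state consistent with the measurements cannot in general be selected continuously. We overcome it by letting a bounded number of candidate states control the plant in turn, for durations which depend continuously on the measurements. This argument is related to the selection theorem of [24] and to time sharing in simultaneous stabilization [10].

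**Notations**

* $X=C^0([-r,0];\Re^n)$. The symbol $\|\cdot\|$ denotes the supremum norm of a history or a signal. Inputs are measurable and locally bounded.
* $\|x\|_L$ is the larger of $\|x\|$ and the Lipschitz constant of $x\in X$. The set $B_R=\{x\in X:\|x\|_L\le R\}$ is compact and convex.
* $\phi(t,x,u)\in X$ is the state of (1.1) at time $t$ from the initial state $x$, and $y(t,x,u)=h(\phi(t,x,u))$.
* The classes $K_\infty$ and $KL$ are as in [14]. Functions $\sigma\in KL$ are always enlarged so that $\sigma(s,0)\ge s$.
* $C_c^\infty$ denotes smooth functions with compact support.

## 2. Main Assumptions and Preliminaries

The following hypotheses are in force throughout.

**(H1)** The maps $f$ and $h$ are Lipschitz on bounded sets, $f(0,0)=0$ and $h(0)=0$.

**(H2)** The plant is RFC from the input: solutions exist for all $t\ge0$, and for all $R,\tau$ the set $\{\phi(t,x,u):t\le\tau,\ \|x\|\le R,\ \|u\|\le R\}$ is bounded.

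For $r=0$, (H2) is equivalent to forward completeness [16, Proposition 5.1]. By Gronwall's inequality, on bounded sets of times, states and inputs there is $L$ such that

$$\|\phi(t,x,u)-\phi(t,x',u')\|\le L\Big(\|x-x'\|+\int_0^t|u-u'|\,ds\Big). \tag{2.1}$$

Hence for each $\tau$ there is $c_\tau\in K_\infty$ such that

$$\max\{\|\phi(t,x,u)\|,|y(t,x,u)|\}\le c_\tau(\|x\|+\|u\|),\qquad t\le\tau, \tag{2.2}$$

and the same bound holds for $\|\phi(t,x,u)\|_L$ when $r\le t\le\tau$.

**Definition 2.1:** *A **controller** is a system (1.2), with $z_t$ a history of fixed finite length (the memory), such that:*

* *$g$ and $k$ are bounded on bounded sets and vanish when $(z_t,y)=0$;*
* *$k$ is continuous, and $g$ is continuous except for jumps at a locally finite set of times;*
* *the closed loop has unique forward solutions.*

*A **state feedback** is defined in the same way, with $x_t$ in place of $y(t)$. It is **static** if $\nu=0$. A controller or state feedback **stabilizes** (1.1) if for every $S\ge0$ there is $\sigma\in KL$ such that all solutions with initial time $t_0\in[0,S]$ satisfy*

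$$\|x_t\|+\|z_t\|+|u(t)|\le\sigma(\|x_{t_0}\|+\|z_{t_0}\|,\,t-t_0),\qquad t\ge t_0. \tag{2.3}$$

*It stabilizes **uniformly** if $\sigma$ can be chosen independently of $S$.*

Thus stabilization means non-uniform in time global asymptotic stability in the sense of [14, Definition 3.1], with the input included in the regulated output.

**Definition 2.2:** *Two states are **indistinguishable**, written $x\sim x'$, if they give the same output for every input. An **experiment** of length $T$ and order $N\le\infty$ consists of a continuous input $v$ on $[0,T]$ and an $N\times p$ matrix $A$ of continuous functions on $[0,T]$. Its **record** is*

$$w(x)=\int_0^TA(s)\,y(s,x,v)\,ds.$$

*The experiment is **universal** if $w(x)=w(x')$ implies $\phi(T,x,v)\sim\phi(T,x',v)$. It is **determining** if $w(x)=w(x')$ implies $\phi(T,x,v)=\phi(T,x',v)$.*

When $N=\infty$ and the rows of $A$ are dense, the record is equivalent to the whole output. In that case we call the input $v$ itself universal or determining. Notice that $\sim$ is preserved when the same input is applied to both states. We will use the following hypotheses.

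**(O$_N$)** For some $T>0$ there are universal experiments of length $T$ and order $N$ with $\|v\|$ arbitrarily small.

**(O$^*_N$)** The same holds with determining experiments.

For example, (O$^*_\infty$) holds as soon as the zero input is determining.

**Definition 2.3:** *A **null-control family** is a continuous map $(x,t)\mapsto U(x)(t)\in\Re^m$ on $X\times\Re^+$ such that, for some $\sigma\in KL$,*

$$\|\phi(t,x,U(x))\|+|U(x)(t)|\le\sigma(\|x\|,t).$$

*It is **compatible** if $x\sim x'$ implies $U(x)=U(x')$. The plant is **Input-Output-to-State Stable (IOSS)** if there are $\sigma\in KL$ and $\gamma_0\in K_\infty$ such that*

$$\|\phi(t,x,u)\|\le\max\Big\{\sigma(\|x\|,t),\ \gamma_0\big(\sup_{[0,t]}|u|\big),\ \gamma_0\big(\sup_{[0,t]}|y|\big)\Big\}. \tag{2.4}$$

*It is **zero-detectable** if (2.4) holds whenever $u$ and $y$ vanish on $[0,t]$.*

The first lemma concatenates a bounded number of $KL$ estimates.

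**Lemma 2.4:** *For every $\sigma\in KL$ and integer $J\ge1$ there is $\bar\sigma\in KL$ with the following property. Let $\varepsilon\ge0$, let $0=s_0\le\dots\le s_J$, and let $M_i\ge0$ satisfy $M_{i+1}\le\max\{\sigma(M_i,s_{i+1}-s_i),\varepsilon\}$. Then*

$$\max\{\sigma(M_i,t-s_i),\varepsilon\}\le\max\{\bar\sigma(M_0,t),\bar\sigma(\varepsilon,0)\},\qquad t\in[s_i,s_{i+1}].$$

**Proof:** Let $a$ be the $J$-fold iterate of $\sigma(\cdot,0)$. One of the intervals into which $s_1,\dots,s_i$ divide $[0,t]$ has length at least $t/J$. Hence $\bar\sigma(s,t)=a(\sigma(a(s),t/J))$ works. ◁

The second lemma is a standard embedding argument (compare [11]).

**Lemma 2.5:** *Let $\Omega\subseteq\Re^d$ be open and let $\Gamma:\Omega\to C^0([0,1];\Re^p)$ be locally Lipschitz. There is a continuous $(d+1)\times p$ matrix $A$ with $A(0)=A(1)=0$ such that $\int_0^1A\,\Gamma(\omega)\,ds\ne0$ whenever $\Gamma(\omega)\neq0$.*

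**Proof:** Take independent rows of the form $\sum_{i\ge1}2^{-i}\sin(i\pi s)\xi_i$, where the $\xi_i$ are independent standard Gaussian row vectors. Fix a compact set on which $\Gamma\ne0$. On this set, the $d+1$ entries of $\int A\Gamma(\omega)$ are independent Gaussian variables with variances bounded below. So, for fixed $C$, the event $|\int A\Gamma(\omega)|\le C\varepsilon$ has probability $O(\varepsilon^{d+1})$.

If $\|A\|\le C'$ and $\int A\Gamma$ vanishes somewhere on the compact set, then such an event occurs at one of the $O(\varepsilon^{-d})$ points of an $\varepsilon$-net. Letting $\varepsilon\to0$ shows that this has probability zero. Countably many compact sets and constants $C'$ cover all cases. ◁

The third lemma is a form of Sussmann's theorem on universal inputs [22]. A proof of the version needed here is given in the Appendix. For $r=0$, the plant is called *observable* if $x\sim x'$ implies $x=x'$.

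**Lemma 2.6:** *Let $r=0$ and let $f,h$ be real-analytic. For all $T,\delta>0$ there is a universal input $v$ on $[0,T]$ with $\|v\|\le\delta$ and $v(0)=v(T)=0$. Moreover, (O$_{2n+1}$) holds. If the plant is observable, then (O$^*_{2n+1}$) holds.*

## 3. Non-Uniform in Time Stabilization by Output Feedback

We call a controller *regular of order $N$* if $k$ does not depend on $y$ and:

* for $N<\infty$, it has no memory, has dimension $N+2$, and $g,k$ are $C^\infty$;
* for $N=\infty$, it has memory $3$, has dimension $p+3$, and $g,k$ are continuous and are Lipschitz in $(z_t,y)$ on bounded sets.

**Theorem 3.1:** *Consider (1.1) under hypotheses (H1-2) and (O$_N$). The following statements are equivalent:*

**(a)** *Some controller stabilizes (1.1).*

**(b)** *The plant is zero-detectable and has a compatible null-control family.*

**(c)** *Some regular controller of order $N$ stabilizes (1.1).*

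The next theorem removes the compatibility requirement, so that the state feedback may be designed without regard to the output.

**Theorem 3.2:** *Consider (1.1) under hypotheses (H1-2), and suppose that it is stabilized by a state feedback.*

**(i)** *Under (O$^*_N$), a stabilizing controller exists if and only if the plant is zero-detectable.*

**(ii)** *Under (O$_N$) with $N<\infty$, a stabilizing controller exists if the plant is IOSS.*

*In both cases the controller can be chosen regular of order $N$.*

Lemma 2.6 gives the following consequence.

**Corollary 3.3:** *Let $r=0$, and let the plant be real-analytic and forward complete, with $f(0,0)=0$ and $h(0)=0$. It is stabilized by a $C^\infty$ controller of dimension $2n+3$ without memory in each of the following cases:*

**(i)** *it is stabilizable by state feedback and IOSS;*

**(ii)** *it is stabilizable by state feedback, observable and zero-detectable;*

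**(iii)** *it is zero-detectable and has a compatible null-control family.*

*Condition (iii) is also necessary for the existence of any stabilizing controller.*

Both theorems rest on the following property of finite-time procedures.

**(R)** There are $T>0$ and $\sigma\in KL$ such that for all $R,\tau,\varepsilon>0$ there exist an integer $N'$, a number $\delta>0$, a kernel $A\in C_c^\infty((0,T);\Re^{N'\times p})$ and a bounded map $W\in C^\infty(\Re\times\Re^{N'};\Re^m)$ with these properties:

* $W(s,\cdot)=0$ for $s\le0$, and $W(s,\cdot)$ is constant for each $s\le T+3$;
* for every $x\in B_R$ and $|e|\le\delta$, the input $u(s)=W\big(s,\,e+\int_0^TAy\big)$ gives

$$\max\{\|\phi(s,x,u)\|,|u(s)|\}\le\max\{\sigma(\|x\|,s),\varepsilon\},\qquad 0\le s\le\tau. \tag{3.1}$$

This input is causal, because it ignores the record until time $T+3$. The essential point is that $\sigma$ does not depend on $R,\tau,\varepsilon$. The next two lemmas are proved in the Appendix.

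**Lemma 3.4:** *Property (R) holds, with $N'=N$ if $N<\infty$, in each of the following cases:*

**(1)** *(O$_N$) holds and there is a compatible null-control family;*

**(2)** *(O$^*_N$) holds and there is a null-control family;*

**(3)** *(O$_N$) holds with $N<\infty$, the plant is IOSS, and there is a null-control family.*

**Lemma 3.5:** *If the plant is zero-detectable and (R) holds, then a regular controller of order $\infty$ stabilizes it. If $N'$ can always be taken equal to a fixed integer $N$, then so does a regular controller of order $N$.*

**Proof of Theorems 3.1 and 3.2:** Start a stabilizing controller or state feedback at $t_0=0$ with zero controller state. Let $U(x)$ be the input generated from the plant state $x$. Unique solutions depend continuously on initial data [9, Chapter 2, Theorem 2.2], so (2.3) shows that $U$ is a null-control family.

Suppose now that only $y$ is used. If $x\sim x'$, then $\phi(\cdot,x',U(x))$, together with the controller trajectory generated from $x$, solves the closed loop. By uniqueness, $U(x')=U(x)$. If $y(\cdot,x,0)$ vanishes on $[0,t]$, then $(\phi(\cdot,x,0),0)$ is the closed-loop solution on $[0,t]$, and (2.3) gives zero-detectability.

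This proves (a) ⇒ (b) and the necessity in Theorem 3.2(i). The implication (c) ⇒ (a) is trivial. Since IOSS implies zero-detectability, all remaining assertions follow from Lemmas 3.4 and 3.5. ◁

**Example 3.6:** Let $\dot x=f(x,u)$ be analytic, forward complete and stabilizable by state feedback. Suppose that only $y(t)=|x(t-r)|^2$ is measured, with $r\ge0$ arbitrary.

The undelayed output bounds the state, so (2.2) shows that the plant is IOSS. Take a universal experiment for the undelayed output whose kernel vanishes at the endpoints. Extend its input by zero for $r$ time units and delay its kernel by $r$. This gives (O$_{2n+1}$). By Theorem 3.2(ii), a smooth controller of dimension $2n+3$ without memory stabilizes the plant. The plant need not be observable: if $f$ is odd in $x$, then $x\sim-x$. ◁

**Example 3.7:** Forward completeness cannot be omitted from Corollary 3.3(ii). The plant $\dot x_1=x_2$, $\dot x_2=x_2^3+u$, $y=x_1$ of [17] satisfies the other conditions.

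For any controller started from zero, $u$ is bounded by a fixed constant on a fixed short interval, as long as $|y|\le1$. From $x(0)=(0,b)$ with $b$ large we therefore have $\dot x_2\ge x_2^3/2$. The solution escapes by time $b^{-2}$, while $|y|\le2/b$. ◁

## 4. Uniform Stabilization by Periodic Output Feedback

For uniform stability we observe the plant while it is being controlled. Let

$$E=\{u\in C^0([0,T];\Re^m):u(0)=u(T)=0\}.$$

**(P)** For some $T>0$ with $T\ge r$ there is a continuous map $P:E\times[0,1]\to E$ such that $P(u,0)=u$, and $P(u,\delta)$ is determining for all $u\in E$ and $\delta>0$.

If every input is determining, one may take $P(u,\delta)=u$.

**Theorem 4.1:** *Consider (1.1) under hypotheses (H1-2) and (P). Suppose that the plant is IOSS and is stabilized by a static state feedback which is time-invariant or $T$-periodic. Then it is uniformly stabilized by a continuous $T$-periodic controller of dimension $m+p+2$ and memory $2T$.*

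**Corollary 4.2:** *Let $r=0$, and let the plant be real-analytic, forward complete, observable and IOSS, with $f(0,0)=0$ and $h(0)=0$. Suppose that it is stabilized by a time-invariant or periodic static state feedback. Then it is uniformly stabilized by a periodic controller of dimension $9n+12$ without memory.*

The proofs are in the Appendix. They use the following norm estimator, a version for RFDEs of constructions in [8,15].

**Lemma 4.3:** *Suppose that the plant is IOSS, and let $T>0$, $T\ge r$. There are $\alpha,\alpha_0,\gamma\in K_\infty$ with the following property. Let $x^0$ be Lipschitz, let $u^i\in E$, and set*

$$x^{i+1}=\phi(T,x^i,u^i),\qquad a_i=\gamma(\|u^i\|)+\int_0^T\gamma(|y(s,x^i,u^i)|)\,ds. \tag{4.1}$$

*Then, for all $j\ge0$,*

$$\alpha(\|x^j\|_L)\le2^{-j}\max\Big\{\alpha_0(\|x^0\|_L),\ \max_{i<j}2^ia_i\Big\}. \tag{4.2}$$

**Example 4.4:** Consider the scalar plant $\dot x=F(x_t)+u$, $y=x(t)^2$, where $r>0$, $F$ is any globally Lipschitz functional, and $F(0)=0$. For $F=0$ this is the example of [5]. The plant is RFC and IOSS, and $u=-F(x_t)-x(t)$ stabilizes it. If $F$ is odd, the zero input does not distinguish $x$ from $-x$.

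Let $T=2r$, and let $v\in E$ be Lipschitz on no interval. Let $S_\delta u$ be the moving average, over $[s-\delta,s+\delta]$, of the odd $2T$-periodic extension of $u$, with $S_0u=u$. Put $P(u,\delta)=S_\delta u+\delta v$.

Suppose that, for such an input $\tilde u$ with $\delta>0$, two solutions $x,x'$ have equal outputs and differ somewhere on $[r,2r]$. Then $x'=-x$ on a subinterval, on which $2\tilde u(t)=-F(x_t)-F(x'_t)$. The right side is Lipschitz in $t$ and the left side is not. Hence (P) holds and Theorem 4.1 applies. ◁

**Example 4.5:** Consider the analytic, forward complete plant

$$\dot x=x\Big(u+\frac{x^2}{1+x^2}\Big),\qquad y=\frac{x}{1+x^2}.$$

It is zero-detectable, and $u=-2x^2$ stabilizes it. Two distinct states with equal outputs have product $1$. This cannot persist for $u=0$, since both moduli increase. So the plant is observable, and Corollary 3.3(ii) provides a smooth stabilizing controller.

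No periodic or time-invariant controller stabilizes this plant. Suppose that one does. Since $x=0$ is invariant, the system $\dot z=g(t,z_t,0)$ satisfies a $KL$ estimate. Choose $\varepsilon>0$ such that $|k|<1/4$ when $\|z_t\|,|y|\le\varepsilon$.

Start from $x(0)=i>\max\{1,1/\varepsilon\}$ and zero controller state. As long as $|u|<1/4$, the state increases and $|y|\le1/i$. Hence $|z|$ reaches $\varepsilon$ for the first time while $|y|\le1/i$. Extend $z$ by zero to negative times, and shift by multiples of the period so that these first times lie in one period. As $i\to\infty$, the Arzelà-Ascoli theorem gives a solution of $\dot z=g(t,z_t,0)$ on some $(-\infty,s]$ with $|z|\le\varepsilon$ and $|z(s)|=\varepsilon$. This contradicts the $KL$ estimate.

Thus IOSS cannot be replaced by zero-detectability in Corollary 4.2. ◁

## 5. Conclusions

For forward complete analytic systems, stabilizability by state feedback and IOSS imply global stabilizability by smooth finite-dimensional output feedback, non-uniformly in time. For RFC retarded systems with small universal inputs, stabilizability by output feedback has been characterized. Periodic controllers and uniform stability have been obtained under IOSS, a periodic static state feedback and an additional observability hypothesis.

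These are existence theorems for exactly known, time-invariant plants, and the gains of the controllers of Section 3 may grow without bound. We have not determined whether observability can be removed from Corollary 4.2, or whether Theorem 3.2(ii) holds for $N=\infty$.

## References

[1] V. Andrieu and L. Praly, "A unifying point of view on output feedback designs for global asymptotic stabilization", *Automatica*, 45, 2009.

[2] L. Brivadis, J.-P. Gauthier, L. Sacchelli and U. Serres, "New perspectives on output feedback stabilization at an unobservable target", *ESAIM: COCV*, 27, 2021.

[3] A. Chaillet, I. Karafyllis, P. Pepe and Y. Wang, "The ISS framework for time-delay systems: a survey", arXiv:2206.06167.

[4] Q. Chen, A. Mironchenko and F. Wirth, "Lyapunov theory for output-to-state stability of nonlinear infinite-dimensional systems", arXiv:2611.26501.

[5] J.-M. Coron, "On the stabilization of controllable and observable systems by an output feedback law", *Math. Control Signals Systems*, 7, 1994.

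[6] J. Dugundji, "An extension of Tietze's theorem", *Pacific J. Math.*, 1, 1951.

[7] J. Frisch, "Points de platitude d'un morphisme d'espaces analytiques complexes", *Invent. Math.*, 4, 1967.

[8] L. Grüne, "Input-to-state dynamical stability and its Lyapunov function characterization", *IEEE Trans. Automat. Control*, 47, 2002.

[9] J. K. Hale and S. M. Verduyn Lunel, *Introduction to Functional Differential Equations*, Springer, 1993.

[10] B. Ho-Mock-Qai and W. P. Dayawansa, "Simultaneous stabilization of linear and nonlinear systems by means of nonlinear state feedback", *SIAM J. Control Optim.*, 37, 1999.

[11] B. R. Hunt and V. Y. Kaloshin, "Regularity of embeddings of infinite-dimensional fractal sets into finite-dimensional spaces", *Nonlinearity*, 12, 1999.

[12] I. Karafyllis and Z.-P. Jiang, "Necessary and sufficient Lyapunov-like conditions for robust nonlinear stabilization", arXiv:0801.4717.

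[13] I. Karafyllis and C. Kravaris, "Robust output feedback stabilization and nonlinear observer design", *Systems Control Lett.*, 54, 2005.

[14] I. Karafyllis, P. Pepe and Z.-P. Jiang, "Stability results for systems described by retarded functional differential equations", arXiv:math/0612211.

[15] M. Krichman, E. D. Sontag and Y. Wang, "Input-output-to-state stability", *SIAM J. Control Optim.*, 39, 2001.

[16] Y. Lin, E. D. Sontag and Y. Wang, "A smooth converse Lyapunov theorem for robust stability", *SIAM J. Control Optim.*, 34, 1996.

[17] F. Mazenc, L. Praly and W. P. Dayawansa, "Global stabilization by output feedback: examples and counterexamples", *Systems Control Lett.*, 23, 1994.

[18] L. Praly and A. Astolfi, "Global asymptotic stabilization by output feedback under a state norm detectability assumption", *Proc. IEEE CDC-ECC*, 2005.

[19] H. Shim and A. R. Teel, "Asymptotic controllability and observability imply semiglobal practical asymptotic stabilizability by sampled-data output feedback", *Automatica*, 39, 2003.

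[20] E. D. Sontag, "Conditions for abstract nonlinear regulation", *Information and Control*, 51, 1981.

[21] E. D. Sontag, "Comments on integral variants of ISS", *Systems Control Lett.*, 34, 1998.

[22] H. J. Sussmann, "Single-input observability of continuous-time systems", *Math. Systems Theory*, 12, 1979.

[23] A. R. Teel and L. Praly, "Global stabilizability and observability imply semi-global stabilizability by output feedback", *Systems Control Lett.*, 22, 1994.

[24] V. V. Uspenskij, "A selection theorem for C-spaces", *Topology Appl.*, 85, 1998.

[25] X. Yu and W. Lin, "Compensation of input/output delays for retarded systems by sequential predictors: a Lyapunov-Halanay method", arXiv:2603.12439.

## Appendix

**Proof of Lemma 2.6:** Let $x\not\sim x'$. By (2.1), some piecewise constant input, with durations $s_1,\dots,s_d>0$ and values $u_1,\dots,u_d$, gives different final outputs. Their difference is analytic in $(s_i,u_i)$ on the connected set $(0,\infty)^d\times\Re^{md}$. It is therefore nonzero at points arbitrarily close to the origin. By (2.1) again, $x$ and $x'$ are distinguished by arbitrarily short and small continuous inputs which vanish at both ends.

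We concatenate such inputs, the $i$-th having length at most $2^{-i}T$ and norm at most $2^{-i}\delta$. For $R=1,2,\dots$ in turn, we proceed as follows. Suppose that some pair in the closed ball of radius $R$ in $\Re^{2n}$ has produced equal outputs so far and is now at distinguishable states. Then we append an input which distinguishes it, and repeat.

The pairs with equal outputs so far are the common zeros of a family of analytic functions of $(x,x')$. Each step enlarges this family and strictly shrinks its zero set in the ball. The ring of germs of real-analytic functions along a closed ball is Noetherian [7]. Hence the procedure stops after finitely many steps for each $R$.

The resulting input, extended by zero to $[0,T]$, is continuous and universal. Lemma 2.5, applied after rescaling time to $\Gamma(x,x')=y(\cdot,x,v)-y(\cdot,x',v)$, gives an experiment of order $2n+1$. For an observable plant, universal experiments are determining. ◁

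**Proof of Lemma 3.4:** Let $U$ be the null-control family. Fix $R,\tau,\varepsilon$ and an experiment $(v,A)$ provided by the hypothesis. For $x\in B_R$, let $\bar x$ be the state at time $T+3$ under $v$ followed by the zero input.

*Claim.* There is a continuous map $x\mapsto u^x$ from $B_R$ to $L^1(0,\tau)$, depending on $x$ only through $w(x)$, such that

$$\max\{\|\phi(s,\bar x,u^x)\|,|u^x(s)|\}\le\sigma_0(\|x\|+\|v\|,s)+\varepsilon,\qquad s\le\tau. \tag{A1}$$

Here $\sigma_0\in KL$ does not depend on $R,\tau,\varepsilon$ or the experiment.

In cases (1) and (2), take $u^x=U(\bar x)$ and use (2.2). Steps 1 to 3 prove the claim in case (3). Step 4 deduces (R) in all cases.

*Step 1: one candidate in control.* Let $\|\xi\|,\|\xi'\|\le M$. Apply the input $U(\xi)$ to both states, and suppose that the outputs differ by at most $\eta$ on $[0,t]$. For some fixed $\sigma'\in KL$, the input and the output from $\xi$ are bounded by $\sigma'(M,s)$ at time $s$. So the output from $\xi'$ is bounded by $\sigma'(M,s)+\eta$. Applying (2.4) on $[0,t/2]$ and then on $[t/2,t]$ gives a fixed $\sigma_1\in KL$ such that

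$$\max\{\|\phi(t,\xi',U(\xi))\|,|U(\xi)(t)|\}\le\max\{\sigma_1(M,t),\sigma_1(\eta,0)\}. \tag{A2}$$

*Step 2: candidates in turn.* Let $J=2^N$. Given candidates $x_1,\dots,x_J\in B_R$ and durations $d_1,\dots,d_J\in[0,\tau]$, define an input in $J$ consecutive phases. In phase $i$, apply $U(\xi_i)$ for the time $d_i$, where $\xi_i$ is the state reached from $\bar x_i$ under the input of the preceding phases. Extend the input by zero and restrict it to $[0,\tau]$.

By induction on $i$, using (H2) and (2.1), these inputs are uniformly bounded and depend continuously in $L^1$ on $(x_i,d_i)_{i\le J}$. They therefore form a compact set $\mathcal U$. A candidate with duration zero has no influence on the input.

If $w(x)=w(x')$, then $\bar x\sim\bar x'$. By compactness of $B_R^2\times\mathcal U$, for each $\eta>0$ there is $\theta>0$ such that

$$|w(x)-w(x')|_\infty\le3\theta\ \Longrightarrow\ |y(s,\bar x,u)-y(s,\bar x',u)|\le\eta\qquad(x,x'\in B_R,\ u\in\mathcal U,\ s\le\tau). \tag{A3}$$

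*Step 3: continuous choice of durations.* For $l\in\mathbb Z^N$, consider the cube $Q_l=\theta(l+[-\frac34,\frac34]^N)$. Let $\lambda_l:\Re^N\to[0,1]$ be continuous, vanish outside $Q_l$, and equal $1$ on $\theta(l+[-\frac12,\frac12]^N)$. Colour $l$ by its class modulo $2$. There are $J$ colours, and cubes of one colour are disjoint. For each of the finitely many cubes which meet $w(B_R)$, choose a point $x_{(l)}$ of least norm in $B_R\cap w^{-1}(Q_l)$.

Let $x\in B_R$. If $w(x)$ lies in a cube $Q_l$ of colour $i$, use the candidate $x_{(l)}$ in phase $i$, with duration $\tau\lambda_l(w(x))$. Otherwise give phase $i$ duration zero. Call the resulting input $u^x$. It depends continuously on $w(x)$, because a candidate changes only where its duration is zero. At least one duration equals $\tau$, so the phases cover $[0,\tau]$.

Apply $u^x$ to $\bar x$ and to the states $\bar x_{(l)}$ of all candidates with $w(x)\in Q_l$. Let $M_i$ be the largest of their norms at the start of phase $i$. By minimality, $\|x_{(l)}\|\le\|x\|$, so $M_1\le c_{T+3}(\|x\|+\|v\|)$. Their records lie within $3\theta$ of each other. By (A3), the estimate (A2) applies to all of them in every phase.

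Lemma 2.4, with $J$ intervals, now gives (A1) for $\eta$ small enough. The function $\sigma_0$ has the required independence because $J$ depends only on $N$.

*Step 4: smoothing.* Let $\eta>0$. The pairs in $B_R^2$ with $\|u^x-u^{x'}\|_{L^1}\ge\eta$ form a compact set, and each of them has different records. Hence finitely many rows of $A$ separate all these pairs. If $N<\infty$ we keep all rows. The separation persists when the rows are replaced by sufficiently close $L^1$-approximations in $C_c^\infty(0,T)$. Denote the new record by $\tilde w$. There is $\eta'>0$ such that $|\tilde w(x)-\tilde w(x')|>\eta'$ for all these pairs.

Choose finitely many smooth $\psi_i\ge0$ whose sum is $1$ on $\tilde w(B_R)$, and whose supports meet $\tilde w(B_R)$ and have diameter at most $\eta'$. Let $x_i$ have least norm in $B_R\cap\tilde w^{-1}(\operatorname{supp}\psi_i)$. By mollification, choose $u_i\in C_c^\infty(0,\tau)$ such that

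$$\|u_i-u^{x_i}\|_{L^1}\le\eta,\qquad |u_i(s)|\le\sigma_0(\|x_i\|+\|v\|,s)+2\varepsilon.$$

Put $W_0(s,w)=\sum_i\psi_i(w)u_i(s)$. For $x\in B_R$, the input $W_0(\cdot,\tilde w(x))$ is within $2\eta$ of $u^x$ in $L^1$. Moreover, $\|x_i\|\le\|x\|$ whenever $\psi_i(\tilde w(x))>0$. By (2.1), for small $\eta$ this input satisfies (A1) with $2\varepsilon$.

Finally, put $W(s,w)=\tilde v(s)+W_0(s-T-3,w)$, where $\tilde v\in C_c^\infty(0,T)$ and $\|\tilde v\|\le\|v\|$. If $\tilde v$ is close enough to $v$ in $L^1$ and $\delta$ is small enough, (A1) persists with $3\varepsilon$. On $[0,T+3]$ we use (2.2). The left side of (3.1) is thus bounded by $\sigma_2(\|x\|+\|v\|,s)+3\varepsilon$, with a fixed $\sigma_2\in KL$. Since $\varepsilon$ and $\|v\|$ can be taken arbitrarily small, (R) follows. ◁

**Proof of Lemma 3.5:** Enlarge the function $\sigma$ of (R) so that $\sigma/2$ serves for zero-detectability. By compactness of $B_R\times[0,\tau]$, for all $R,\tau,\varepsilon>0$ there is $\eta>0$ such that, for $x\in B_R$ and $t\le\tau$,

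$$\int_0^t|y(s,x,0)|^2ds\le2\eta\ \Longrightarrow\ \|\phi(t,x,0)\|\le\max\{\sigma(\|x\|,t),\varepsilon\}. \tag{A4}$$

Enlarge $\sigma$ further so that $\sigma(s,t)\ge\max\{s,c_4(2s)\}$ for $t\le4$. Let $\bar\sigma$ be given by Lemma 2.4 for $J=4$.

*Step 1: the controller for $N'=N$.* Time is divided into stages $[T_j,T_{j+1}]$, where $T_1=0$ and the lengths $\ell_j=T_{j+1}-T_j\ge r+4$ are integers. On stage $j$ the controller is

$$\begin{aligned}
\dot q&=-G(t)q+|y|^2,\\
\dot a&=-G(t)a+\chi(t)\,\psi(2^tq/\eta_j),\\
\dot w&=-G(t)w+\chi(t)A_j(a-2)\,y,\\
u&=\chi(t)\,W_j(a-2,w).
\end{aligned} \tag{A5}$$

The functions $\psi,\chi,G$ are smooth, and satisfy the following conditions.

* $\psi$ takes values in $[0,1]$, vanishes on $(-\infty,1]$ and equals $1$ on $[2,\infty)$.
* $\chi$ takes values in $[0,1]$, vanishes on $[T_j,T_j+1]$ and near $T_{j+1}$, and equals $1$ on $[T_j+2,T_{j+1}-1]$.
* On stage $j$, the gain $G\ge0$ has compact support in $(T_j,T_j+1)$.

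Thus $q$ detects a nonzero output, $a$ is a clock started by $q$, and $w$ accumulates the record. The input is bounded on bounded time intervals, independently of the state. By (H2), the closed loop is RFC.

On stage $1$ take $A_1=0$, $W_1=0$, $G=0$ and $\eta_1=1$. For $j\ge2$, call a solution *$j$-admissible* if $t_0\le T_{j-1}$ and its initial data have norm at most $j$. Once the earlier stages are fixed, there is $R_j$ which bounds $\|x_{T_j+1}\|_L$ and $|(q,a,w)(T_j)|$ for all $j$-admissible solutions. Choose, in this order:

1. $\ell_j$ and $\varepsilon_j>0$ with $\bar\sigma(R_j,\ell_j)\le1/j$ and $\bar\sigma(\varepsilon_j,0)\le1/j$;
2. $R_j'$ such that zero-input solutions from $B_{R_j}$ stay in $B_{R'_j}$ for the time $\ell_j$;
3. $A_j,W_j,\delta_j$ from (R), for $(R_j',\ell_j,\varepsilon_j)$;
4. $\eta_j$ from (A4), for $(R_j,\ell_j,\varepsilon_j)$;
5. $G$ on stage $j$ with $R_j\exp(-\int_{T_j}^{T_j+1}G)\le\min\{\eta_j,\delta_j,1/2\}$.

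*Step 2: one stage.* Consider a $j$-admissible solution. Put $s_0=T_j+1$, $s_3=T_{j+1}-1$ and $s_4=T_{j+1}+1$. By item 5,

$$q(s_0)\ge-\eta_j,\qquad |a(s_0)|\le1/2,\qquad |w(s_0)|\le\delta_j.$$

Let $s_1$ be the first time in $[s_0,s_3]$ with $q(t)\ge\eta_j2^{-t}$, and let $s_2$ be the first time in $[s_0,s_3]$ with $a=2$. Each is set equal to $s_3$ if there is no such time.

The clock is constant on $[s_0,s_1]$. Since $q$ is non-decreasing on $[s_0,s_3]$, we have $\dot a=1$ on $[s_1+1,s_3]$. Hence $s_1\le s_2\le s_1+4$. If $s_2<s_3$, then $s_2\ge s_1+1$ and $a(t)-2=t-s_2$ on $[s_2,s_3]$. We treat four intervals.

* On $[s_0,s_1]$, the input is zero and $\int|y|^2\le2\eta_j$. So (A4) applies.
* On $[s_1,s_2]$, the input is zero and the length is at most $4$. So $\|x_t\|\le\sigma(\|x_{s_1}\|,t-s_1)$.
* On $[s_2,s_3]$, the input is that of (R), with initial state $x_{s_2}\in B_{R'_j}$ and $e=w(s_0)$. So (3.1) applies.
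* On $[s_3,s_4]$, put $M=\max\{\sigma(\|x_{s_2}\|,s_3-s_2),\varepsilon_j\}$. We show below that $|u|\le M$. Since $\|x_{s_3}\|\le M$, both $\|x_t\|$ and $|u(t)|$ are then bounded by $\sigma(M,t-s_3)$.

To bound $u$ on the last interval, note that it vanishes after $T_{j+1}$. Before $T_{j+1}$, if $a(t)-2\le T+3$, then $W_j$ does not depend on $w$, and (3.1) with $x=0$ gives $|u|\le\varepsilon_j$. Otherwise the record was completed before $s_3$, and $s_3-s_2\le a(t)-2\le\ell_j$. Then (3.1) gives $|u|\le M$.

Lemma 2.4 now yields

$$\max\{\|x_t\|,|u(t)|\}\le\max\{\bar\sigma(\|x_{T_j+1}\|,\,t-T_j-1),\ 1/j\},\qquad t\in[T_j+1,T_{j+1}+1]. \tag{A6}$$

*Step 3: stability.* By (A6) and item 1, $\|x_{T_{j+1}+1}\|\le1/j$. A $j$-admissible solution is also $(j+1)$-admissible. So on the next interval, (A6) gives the bound $\bar\sigma(1/j,0)$. Hence $x_t$ and $u(t)$ tend to zero, uniformly for bounded initial times and data.

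Let $B(t)$ bound $1+|(q,a,w)|$ up to time $t$, for all solutions with $t_0\le t$ and data of norm at most $t$. Choose a smooth positive $\mu$ with $\mu(t)\le e^{-t}/B(t)$ for $t\geq0$, and take $z=\mu(t)(q,a,w)$ as the controller state. Then $z$ also tends to zero, with the same uniformity.

The closed loop is RFC, is Lipschitz on bounded sets, and has an equilibrium at zero. Uniform convergence and continuous dependence on bounded time intervals give Lyapunov and Lagrange stability for $t_0\le S$. These properties are equivalent to (2.3).

*Step 4: varying $N'$.* Let $N_j$ be the value of $N'$ on stage $j$. We keep $q$ and $a$, and replace $w$ by $Y\in\Re^p$ and $\zeta\in\Re$. The record will be stored in the history of $\zeta$. Put

$$\dot Y=y,\qquad b(t)=-\chi(t)A_j'(a(t)-2)\,Y(t).$$

For an integer $i$, let $\Delta^i\in\Re^{N_j}$ consist of the increments of $\zeta$ over the $N_j$ equal subintervals of $[i,i+1]$. Let $\vartheta_l$ be a smooth function with integral $1$ and compact support in $((l-1)/N_j,\,l/N_j)$. Put $\dot\zeta=0$ on $[T_j,T_j+1]$, and

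$$\dot\zeta(t)=\sum_{l=1}^{N_j}\vartheta_l(t-i)\Big(\Delta^{i-1}+\int_{i-1}^ib\Big)_l,\qquad t\in[i,i+1],\quad T_j<i<T_{j+1}.$$

Then $\Delta^i=\int_{T_j}^ib$ for $T_j\le i<T_{j+1}$. In the formula for $u$, replace $w$ on $[i,i+1]$ by

$$(i+1-t)\Delta^{i-2}+(t-i)\Delta^{i-1}.$$

This value matters only when $a(t)-2>T+3$, and then $s_2+T<i-2$. Integration by parts shows that both vectors then equal $\int_0^TA_j(s)y(s_2+s)\,ds$. So Step 2 holds with $e=0$.

The new right-hand sides are continuous, are Lipschitz on bounded sets, and use histories of length $3$. The equation for $\zeta$ is linear in $\zeta$, so the closed loop remains RFC. Step 3 applies to $(q,a,Y,\zeta)$, with $\mu$ defined on $[-3,\infty)$. ◁

**Proof of Lemma 4.3:** Let $\sigma,\gamma_0$ be as in (2.4). For $l\in\mathbb Z$, put

$$\varepsilon_l=\gamma_0^{-1}(2^{-l-1}),\qquad b_l=\sigma(2^{-l},0),\qquad L_l=\max\{b_l,\ c_T(b_{l-1}+\varepsilon_{l-1})\}.$$

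If $\|x\|_L\le L_l$ and $\|u\|\le\varepsilon_l$, then the output on $[0,T]$ has a Lipschitz constant depending only on $l$. So there is $\ell_l\in(0,1]$ such that $\|y\|>\varepsilon_l$ forces $|y|\ge\varepsilon_l/2$ on an interval of length $\ell_l$.

Choose strictly increasing integers $\tau_l$ such that $\sigma(2^{-l},(\tau_{l+1}-\tau_l)T)\le2^{-l-1}$ for all $l$, and $2^{-\tau_l}/\ell_l\to0$ as $l\to+\infty$. The sequences $\varepsilon_l$ and $L_l$ decrease from $\infty$ to $0$. We can therefore choose $\gamma,\alpha,\alpha_0\in K_\infty$ such that, for all $l$,

$$\ell_l\,\gamma(\varepsilon_l/2)>2^{-\tau_l},\qquad \alpha(L_l)\le2^{-\tau_{l+1}},\qquad \alpha_0(s)\le2^{-\tau_l}\Rightarrow\sigma(s,0)\le2^{-l-1}.$$

Fix $j$, and let $M$ be the maximum in (4.2). The case $M=0$ is trivial. Otherwise choose $d\in\mathbb Z$ with $2^{-d-1}<M\le2^{-d}$. Define $l(i)$ by $\tau_{l(i)}\le d+i<\tau_{l(i)+1}$, and call a maximal set of indices with the same $l(i)$ a block. Then $a_i\le2^{-\tau_{l(i)}}$ for $i<j$, and $\sigma(\|x^0\|_L,0)\le2^{-l(0)-1}$.

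We show by induction that, for $i\le j$, we have $\|x^i\|\le b_{l(i)}$ and $\|x^i\|_L\le L_{l(i)}$, and that $\|x^i\|\le2^{-l(i)}$ when $i$ starts a block. This is clear for $i=0$.

Suppose it holds up to $i<j$, and write $l=l(i)$. The bound on $a_i$ shows first that $\|u^i\|\le\varepsilon_l$, and then that the output in this period is bounded by $\varepsilon_l$. The same holds in the earlier periods of the block. Applying (2.4) from the start of the block gives $\|x^{i+1}\|\le b_l$. It gives $\|x^{i+1}\|\le2^{-l-1}$ if $i+1$ starts a new block. Also $\|x^{i+1}\|_L\le c_T(b_l+\varepsilon_l)\le L_{l+1}\le L_l$. This completes the induction.

Finally, $\alpha(\|x^j\|_L)\le2^{-\tau_{l(j)+1}}\le2^{-d-j-1}\le2^{-j}M$. ◁

**Proof of Theorem 4.1:**

*Step 1: determining stabilizing inputs.* Let $U(x)$ be the input generated on $[0,T]$ by the state feedback, and put $F(x)=\phi(T,x,U(x))$. Then $\|F^j(x)\|\le\sigma(\|x\|,jT)$ and $\|U(x)\|\le\sigma(\|x\|,0)$ for some $\sigma\in KL$. By [21, Proposition 7], there are $\alpha_1,\alpha_2\in K_\infty$ with $\alpha_1(\sigma(s,jT))\le4^{-j}\alpha_2(s)$. The function

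$$V(x)=\sup_{j\ge0}2^j\alpha_1(\|F^j(x)\|)$$

is continuous, and satisfies $\alpha_1(\|x\|)\le V(x)\le\alpha_2(\|x\|)$ and $V\circ F\le V/2$.

Take $\alpha,\alpha_0,\gamma$ from Lemma 4.3. By (2.2), there is $\kappa\in K_\infty$ such that, for all $s\ge0$,

$$\|u^j\|\le\sigma(\|x^j\|,0)+s\ \Longrightarrow\ a_j\le\kappa(\max\{V(x^j),s\}). \tag{A7}$$

Put $\omega(\rho)=\frac13\kappa^{-1}(\alpha(\rho)/2)$ and $\chi_\theta(s)=\min\{1,s/\theta,(T-s)/\theta\}$. For $\rho>0$ and $\xi\in B_\rho$, define

$$Q(\xi,\rho)=P\big(\chi_{\theta(\rho)}U(\xi),\ \delta(\rho)\big).$$

We choose first $\theta(\cdot)$ and then $\delta(\cdot)$ continuous, positive and so small that

$$V(\phi(T,\xi,Q(\xi,\rho)))\le\tfrac12V(\xi)+\omega(\rho),\qquad \|Q(\xi,\rho)\|\le\sigma(\|\xi\|,0)+\omega(\rho). \tag{A8}$$

This is possible by (2.1), since $(\xi,\rho)$ ranges over a compact set when $\rho$ ranges over a compact subinterval of $(0,\infty)$. With $Q(0,0)=0$, the map $Q$ is continuous.

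*Step 2: reconstruction.* On the set $\{(\rho,\xi,x):\rho\ge0,\ \xi,x\in B_\rho\}$, put $u=Q(\xi,\rho)$ and consider the data map

$$D(\rho,\xi,x)=\Big(\rho,\ \int_0^\cdot u,\ \int_0^\cdot y(s,x,u)\,ds\Big).$$

It is continuous and proper, so it is a quotient map onto a closed subset of a Banach space. The state $\phi(T,x,u)$ is constant on its fibres: for $\rho>0$ the input is determining, and for $\rho=0$ we have $x=0$. Hence $\phi(T,x,u)=\Lambda(D(\rho,\xi,x))$ with $\Lambda$ continuous.

Dugundji's theorem [6] states that a continuous map from a closed subset of a metric space into a convex subset of a normed space has a continuous extension with values in that convex set. We use it to extend $\Lambda$ to the whole Banach space, and to obtain a retraction $\pi:X\to B_1$. Put $\Pi(\xi,\rho)=\rho\,\pi(\xi/\rho)$ and $\Pi(\xi,0)=0$. This map is continuous.

Let $D^j$ consist of $\rho_j$ and the running integrals of the input and output in period $j$. The control law is

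$$\alpha(\rho_{j+1})=\tfrac12\max\{\alpha(\rho_j),a_j\},\qquad \xi^{j+1}=\Pi(\Lambda(D^j),\rho_{j+1}),\qquad u^{j+1}=Q(\xi^{j+1},\rho_{j+1}). \tag{A9}$$

*Step 3: stability at the sampling times.* Let $x^0$ be Lipschitz, $\xi^0\in B_{\rho_0}$ and $u^0=Q(\xi^0,\rho_0)$. Put $S_j=\max\{\|x^j\|_L,\rho_j\}$. By (2.2) and (A8), $S_{j+1}$ is bounded by a fixed $K_\infty$ function of $S_j$.

Put $e_j=2^{-j}\alpha_0(\|x^0\|_L)$. Lemma 4.3 gives $\alpha(\|x^j\|_L)\le\max\{e_j,\alpha(\rho_j)\}$. Let $J\le\infty$ be the first index with $\alpha(\rho_J)\ge e_J$. For $j<J$ we have $\alpha(S_j)\le e_j$.

For $j\ge J$, the inequality $\alpha(\rho_j)\ge e_j$ persists, so $x^j\in B_{\rho_j}$. Hence $\xi^j=x^j$ and $S_j=\rho_j$ for $j\ge J+1$. For these indices, (A7) and (A8) give

$$V(x^{j+1})\le\max\{\tfrac34V(x^j),3\omega(\rho_j)\},\qquad \alpha(\rho_{j+1})\le\tfrac12\max\{\alpha(\rho_j),\kappa(V(x^j))\}.$$

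Thus $\Theta_j=\max\{\alpha(\rho_j),\kappa(V(x^j))\}$ satisfies

$$\Theta_{j+1}\le\max\big\{\tfrac12\Theta_j,\ \kappa(\tfrac34\kappa^{-1}(\Theta_j))\big\}.$$

The right side is continuous in $\Theta_j$ and is less than $\Theta_j$ when $\Theta_j>0$. Also, $\Theta_j$ lies between two fixed $K_\infty$ functions of $S_j$. So $S_j$ satisfies a $KL$ estimate from index $J+1$ on.

Apply Lemma 2.4 to the ranges $[0,J-1]$, $[J-1,J+1]$ and $[J+1,j]$, omitting those which do not occur. This gives $S_j\le\sigma_1(S_0,j)$, with $\sigma_1\in KL$ independent of the solution.

*Step 4: realization.* Let $\vartheta\in C_c^\infty(0,T)$ have integral $1$. For $t=jT+s$ with $s\in[0,T]$, put $u(t)=u^j(s)$ and

$$\dot z=-z+\Big(u^j(s),\ \ y(t),\ \ \vartheta(s)\gamma(\|u^j\|)+\gamma(|y(t)|),\ \ \vartheta(s)\rho_j\Big).$$

The running integral of the forcing term over the preceding period is a continuous linear function of $z$ on that period. It provides $D^{j-1}$ and $a_{j-1}$. For arbitrary histories, we take absolute values of the two scalar entries. Then (A9) defines $\rho_j$ and $u^j$ as continuous functions of the history of length $2T$. They are bounded by a $K_\infty$ function of $\|z_t\|$.

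This controller is $T$-periodic. It is continuous in $t$, because $u^j$ and $\vartheta$ vanish at $0$ and $T$. Solutions are unique, since $\rho_j$ and $u^j$ are fixed during each period.

Assign index $0$ to the first sampling time not earlier than $t_0+T$. Up to that time the solution is bounded by a fixed $K_\infty$ function of its initial data, and from then on Step 3 applies. By (2.2) and (A8), the state, the input and the forcing term satisfy a $KL$ estimate independent of $t_0$. The same then holds for $z$. ◁

**Proof of Corollary 4.2:** Let $T$ be a period of the state feedback. By Lemma 2.6, choose on each interval $[2^{-i-1}T,2^{-i}T]$, $i\ge0$, a determining input of norm at most $2^{-i}$ which vanishes at the ends. Together they form $v\in E$. By backward uniqueness, the output under $v$ on any interval $[0,d]$, $d>0$, determines the initial state.

Let $P(u,\delta)$ equal $v$ on $[0,\delta T/3]$ and $u$ on $[2\delta T/3,T]$, with a linear blend of the two in between. Since $u(0)=v(0)=0$, hypothesis (P) holds. The input $Q(\xi,\rho)$ of the preceding proof equals $v$ on $[0,d(\rho)]$, where $d(\rho)=\delta(\rho)T/3$.

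Apply Lemma 2.5 to

$$\Gamma(x,x',d)(s)=y(ds,x,v)-y(ds,x',v),\qquad (x,x',d)\in\Re^{2n}\times(0,T).$$

Extend the resulting matrix $A$, which has $2n+2$ rows, by zero. For $\rho>0$, the vector

$$w=\int_0^T\rho\,A(s/d(\rho))\,y(s)\,ds$$

determines the state at the start of the period. The integrand extends continuously by zero to $\rho=0$. We may therefore use $D=(\rho,\xi,w)$ in Step 2 of the preceding proof. Step 3 is unchanged.

For the realization, use three registers in $\Re^{3n+4}$, indexed modulo $3$. During period $j$ they act as follows.

* Register $j-1$ is held constant. It provides $\rho_j$, $\xi^j$ and $u^j$ through (A9), with absolute values taken of its entries for $\rho$ and $a$.
* Register $j$ integrates $\big(\vartheta\rho_j,\ \vartheta\xi^j,\ \rho_jA(s/d(\rho_j))y,\ \vartheta\gamma(\|u^j\|)+\gamma(|y|)\big)$.
* Each component of register $j+1$ obeys $\dot\zeta=-\frac2T(\zeta^{1/3}+\zeta^3)$. This equation has unique forward solutions, and all of them reach zero within time $T$.

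After one complete period, every register starts its integration from zero, so (A9) is implemented exactly. The controller is $3T$-periodic, the map $k$ is continuous, and $g$ jumps only at multiples of $T$. During period $j$ the registers are bounded by a $K_\infty$ function of $\max\{S_{j-2},S_{j-1},S_j\}$, and during the first few periods by a $K_\infty$ function of the initial data. The uniform estimate (2.3) follows as before. ◁
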